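# Group lasso screening in ultra high dimensional generalised additive models: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Maiti (2020) analysed a two step procedure for ultra high dimensional generalised additive models. Their main theorem bounds the number of components selected by the group lasso, gives its rate of convergence, and shows that no true component is lost. We obtain all three conclusions from one deterministic inequality. We minimise the objective under a cap on the number of false components and expand a single square. This bounds the error and shows that the cap is not reached. No solution path, cone condition or union bound over models is needed. The same inequality handles the adaptive group lasso. The original statement is false in some of the regimes it allows. There we give counterexamples and prove a corrected statement.

## 1 Introduction

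The aim of this paper is a short, self-contained proof of the screening theorem of Yang and Maiti (2020, Theorem 3.1), cited below as YM. In a generalised additive model (Hastie and Tibshirani, 1986), independent responses satisfy

$$\mathbb E y_i=g^{-1}\Big(\sum_{j=1}^{p}f_j(x_{ij})\Big),\qquad i=1,\dots,n,$$

where $g$ is a link function and only $s$ of the smooth functions $f_j$ are nonzero. The dimension $p$ may be exponential in a power of $n$. YM expand each $f_j$ in splines, screen with the group lasso, and refit with the adaptive group lasso.

The difficulty in the screening step is a circularity. Eigenvalues of the design are controlled only on small models, and the smallness of the selected model is one of the things to be proved. Two ways around this are known.

The first is due to Zhang and Huang (2008). They estimate quadratic forms in an inverse Gram matrix to show that a moderately small model is in fact smaller, and they carry this conclusion along the solution path. The method was streamlined by C.-H. Zhang (2010, Lemma 1) and Bellec and Zhang (2022, Section 7.1). It was extended to groups by Wei and Huang (2010) and to additive models by Huang, Horowitz and Wei (2010). Huang and Zhang (2012) bound the model size for convex losses. The proof in YM belongs to this line.

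The second way starts by sorting the coordinates into batches, which turns sparse eigenvalue bounds into a cone or null space condition (Bickel, Ritov and Tsybakov, 2009). One then bounds the prediction error and uses that bound to count the selected variables. See Lounici et al. (2011), Belloni and Chernozhukov (2013), Foucart, Tadmor and Zhong (2023) and Foucart (2022).

In this paper we remove the circularity at the outset, by minimising over vectors with at most $q$ false components. The eigenvalue assumption applies to this minimiser by construction. One inequality bounds its error and shows that it has fewer than $q$ false components, so it is the unconstrained minimiser. This replaces both the path argument of the first method and the sorting and cone steps of the second. Groups, weights and a nonlinear link require no further argument.

Several ingredients are borrowed. Quadratic forms in the inverse Gram matrix come from Zhang and Huang (2008), and our inequality is a compressed relative of theirs. Solving a restricted problem and then checking optimality is the primal-dual witness method of Wainwright (2009), where the support is fixed in advance. R. Y. Zhang (2026) studies the lasso with a sparsity cap as an estimator in its own right. Our contribution is to use the capped minimiser as the witness and to reduce the estimates to one square.

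Section 2 gives the model and assumptions. Section 3 states the theorems and compares them with those of YM. Section 4 shows why the printed screening theorem needs correction, and Section 5 is a short discussion. The proofs are in the Appendix.

## 2 Model

The design points $x_{ij}\in[0,1]$ are fixed. The responses are independent, with densities

$$c(y)\exp\{y\theta_i-b(\theta_i)\},\qquad \theta_i=\sum_{j=1}^p f_j(x_{ij}).$$

Thus $\mu_i=\mathbb Ey_i=b'(\theta_i)$. Put $\varepsilon=y-\mu$, $T=\{j:f_j\ne0\}$ and $s=|T|\ge1$.

Let $\phi=(\phi_1,\dots,\phi_m)^\top$ be the spline basis, with $m\to\infty$. Let $f_{nj}=\phi^\top\beta^0_j$ be the spline approximant of $f_j$, with $\beta^0_j=0$ for $j\notin T$. We work in the spline setting used by YM (see de Boor, 2001): for components of smoothness $d$,

$$\|f_j-f_{nj}\|_\infty\le Cm^{-d},\qquad \|\phi^\top a\|_{L^2}^2\le Cm^{-1}\|a\|^2\quad(a\in\mathbb R^m).\tag{1}$$

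A full B-spline basis sums to one, so the constant must be removed for identifiability. This may be done by centring or by discarding one basis function.

### *Notations*

The quantities $p,s,m$ and the tuning parameters depend on $n$. The letters $C$ and $c$ denote positive constants that do not. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Scalar functions act on vectors entrywise.

The $n\times m$ matrix $\Phi_j$ has rows $\phi(x_{ij})^\top$, and $\Phi=(\Phi_1,\dots,\Phi_p)$. A vector $\beta\in\mathbb R^{pm}$ has blocks $\beta_j\in\mathbb R^m$. For $A\subseteq\{1,\dots,p\}$, the symbols $\Phi_A$ and $\beta_A$ collect the blocks in $A$. The negative log-likelihood, divided by $n$, is

$$\ell(\beta)=\frac1n\sum_{i=1}^n\big\{b((\Phi\beta)_i)-y_i(\Phi\beta)_i\big\}.$$

### *Assumptions*

We keep the numbering of YM. Their Assumption 1, a bound on the column norms, follows from Assumption 2 and is omitted.

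**Assumption 2** (Sparse eigenvalues). There are an integer $q=q_n\ge1$, a number $\kappa=\kappa_n\ge1$ and constants $\gamma_0,\gamma_1>0$ such that

$$\frac{\gamma_0}{\kappa m}I\preceq\frac{\Phi_A^\top\Phi_A}{n}\preceq\frac{\gamma_1}{m}I\qquad\text{whenever }A\supseteq T\text{ and }|A\setminus T|\le q.$$

**Assumption 3** (Response). For constants $c_1,c_2>0$, we have $c_1\le b''\le c_1^{-1}$ on $\mathbb R$, and $\mathbb P(|\varepsilon_i|\ge t)\le2e^{-c_2t^2}$ for all $i$ and all $t>0$.

**Assumption 4** (Signal). $\min_{j\in T}\|f_j\|_{L^2}\ge c_{f,n}$.

**Remark 2.1.** YM take $\kappa=\gamma_2^{-2s}$ for a constant $\gamma_2\in(0,1/2)$. We allow any $\kappa$. Their display of Assumption 2 has sparsity level $o(s)$, which is vacuous for bounded $s$. Their Appendix A uses level $O(s)$. Their Remark 2.1, on which their proof relies, uses levels $o(n/m)$. We therefore make the level $q$ explicit. Their further restriction to vectors of small norm is immaterial, by homogeneity.

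## 3 Methodology & Theoretical Properties

### 3.1 *First step: model screening*

Let $\hat\beta$ minimise

$$\ell(\beta)+\lambda\sum_{j=1}^p\|\beta_j\|,\tag{2}$$

and let $\hat T=\{j:\hat\beta_j\ne0\}$. Define

$$D_n=s\kappa+\frac{s^2}{\lambda^2m^{2d+1}},\qquad R_n=\kappa m^2\lambda^2D_n=\lambda^2m^2s\kappa^2+s^2m^{1-2d}\kappa .$$

**Theorem 3.1.** *Under Assumptions 2–4 there are constants $C_0,C_1$ with the following property. Suppose $\lambda\ge C_0\sqrt{\log(pm)/n}$ and $q\ge C_1D_n$. Then, with probability at least $1-2/(pm)$, the objective (2) has a unique minimiser and*

*(i) $|\hat T|\le CD_n$;*

*(ii) $\sum_j\|\hat\beta_j-\beta_j^0\|^2\le CR_n$ and $\sum_j\|\phi^\top\hat\beta_j-f_j\|_{L^2}^2\le CR_n/m$;*

*(iii) if $R_n/m=o(c_{f,n}^2)$ and $n$ is large, then $T\subseteq\hat T$.*

The proof is in the Appendix.

**Remark 3.1** (The hypotheses). For a diverging sequence $\gamma_n$, YM use

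$$\lambda^b=C\sqrt{m\{\gamma_n+\log(pm)\}/n}\qquad\text{and}\qquad\lambda^{ub}=\gamma_n\sqrt{m\log(pm)/n}$$

for bounded and unbounded responses respectively. Theorem 3.1 covers both at once, and also allows penalties smaller by a factor $\sqrt m$.

The required level $q$ is $O(s)$ when $D_n=O(s)$. In general $mD_n/n\le CR_n/\{m\log(pm)\}$. So the required level is $o(n/m)$, as in Remark 2.1 of YM, whenever the bound $R_n/m$ on the error in the functions stays bounded.

**Remark 3.2** (The conclusions). For $\lambda=\lambda^b$ or $\lambda^{ub}$, YM print the following conclusions. In the unbounded case their logarithmic terms carry an extra factor $\gamma_n$.

- (i′) $|\hat T|=O(s)$.
- (ii′) $\|\hat\beta-\beta^0\|^2=O_P\big(s\kappa m^2\log(pm)/n\big)+O(\lambda^2m^2s\kappa)+O(s^2m^{1-2d}\kappa)$.
- (iii′) $T\subseteq\hat T$ if $s\kappa m^2\log(pm)/n$, $\lambda^2ms\kappa$ and $s^2m^{1-2d}\kappa$ are all $o(c_{f,n})$.

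Suppose first that $\kappa$ is bounded. This covers bounded $s$, and also diverging $s$ with a well-conditioned design.

- Part (ii) gives (ii′), without its first term.
- Part (i) gives (i′) when $ns=O\big(m^{2d+2}\log(pm)\big)$. YM do not state this condition. Their proof uses $\sqrt n\,sm^{-d}\le C\sqrt{|A|m\log(pm)}$, which for $|A|\asymp s$ is stronger. With no condition on the growth of $m$, (i′) is false (Example 4.2).
- Part (iii) gives (iii′) when $c_{f,n}$ is bounded away from zero. When $c_{f,n}\to0$ it gives (iii′) with $c_{f,n}^2$ in place of $c_{f,n}$. Without this change (iii′) is false (Example 4.3).

Suppose next that $\kappa=\gamma_2^{-2s}\to\infty$. The statements just made about (ii′) and (iii′) hold once $\gamma_2$ is replaced by $\gamma_2^2$, a constant for which Assumption 2 also holds. The bound in (i′) becomes $O(s\kappa)$. Example 4.1 shows that (i′) and (ii′) are false as printed in this regime, and that our factor $\kappa^2$ is attained.

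**Remark 3.3** (Logistic regression). For bounded responses, $b''\ge c_1$ can hold only on a bounded interval. Suppose the bounds on $b''$ hold on a closed interval containing every $[\theta_i-1,\theta_i+1]$. Suppose also that $\sup_x\|\phi(x)\|\le C$, as is true for B-splines. Then Theorem 3.1 still holds for large $n$, provided $D_nR_n\to0$.

To see this, continue $b$ quadratically outside the interval. The proof uses the distribution of $y$ only through independence, the tail bound and $\mu_i=b'(\theta_i)$, so it applies to the modified objective. The minimiser of that objective satisfies

$$\max_i|(\Phi\hat\beta)_i-\theta_i|\le C\sqrt{D_nR_n}+Csm^{-d}\to0.$$

The two convex objectives therefore agree near $\hat\beta$, and $\hat\beta$ is the unique minimiser of both.

### 3.2 *Second step: post selection*

Given an initial estimator $\bar\beta$, let $\hat\beta_{AGL}$ minimise

$$\ell(\beta)+\lambda_{n2}\sum_j\|\beta_j\|/\|\bar\beta_j\|,$$

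where blocks with $\bar\beta_j=0$ are held at zero. Put $\tau_n=\min_{j\in T}\|\beta^0_j\|$.

**Assumption 5.** $r_n\max_{j\notin T}\|\bar\beta_j\|=O_P(1)$, and $\mathbb P(\min_{j\in T}\|\bar\beta_j\|\ge c_3\tau_n)\to1$ for some $c_3>0$.

**Assumption 6.**

$$\frac1{\lambda_{n2}r_n}\left\{\sqrt{\frac{\log((p-s)m)}n}+\frac{s}{m^{d+1/2}}+\sqrt{\frac sn}\right\}+\frac{\sqrt{s\kappa}}{r_n\tau_n}\to0.$$

**Theorem 3.2.** *Let Assumptions 2, 3, 5 and 6 hold, with $q=1$, and put*

$$R_n'=\frac{s\kappa m^2}{n}+s^2m^{1-2d}\kappa+\frac{\lambda_{n2}^2m^2s\kappa^2}{\tau_n^2}.$$

*(i) With probability tending to one, $\hat\beta_{AGL}$ selects no component outside $T$. If $R_n'=o(\tau_n^2)$, then with probability tending to one it selects exactly $T$.*

*(ii) $\|\hat\beta_{AGL}-\beta^0\|^2=O_P(R_n')$.*

**Remark 3.4.** This is a corrected form of Theorem 3.2 of YM. When $\tau_n^2\ge c\kappa$, the rate is theirs without the factors $\log(sm)$ and $\gamma_n$. Assumption 5 and the first two terms of Assumption 6 are theirs. The last two terms and the signal condition differ.

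Some change is unavoidable. Their hypotheses restrict $\lambda_{n2}$ only through the product $\lambda_{n2}r_n$, and $r_n$ may be decreased at will. They therefore allow a penalty so large that the estimator vanishes.

## 4 Examples

The three examples use Gaussian responses with $b(\theta)=\theta^2/2$, cubic splines on equally spaced knots, $d=2$, and $\lambda=\lambda^{ub}$ with $\gamma_n=\log n$. In each of them the eigenvalue bounds hold for the whole Gram matrix. Hence Assumptions 1–4 of YM hold under every reading of the sparsity level.

**Example 4.1** (Ill-conditioning). Let $m\asymp n^{1/5}$, and let $s\to\infty$ so slowly that $\kappa=\gamma_2^{-2s}\le\log n$. Put $N=\lfloor\sqrt\kappa/s\rfloor$ and $p=s+N$. Use the B-splines with the first one discarded, so that $\phi(0)=0$. Take $f_j(x)=x$ for $j\le s$. This function is a spline, with coefficient vector $\beta_1^0$ of norm $\asymp\sqrt m$.

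With $J$ the $s\times N$ matrix of ones, let

$$Z=\begin{pmatrix}I_s&J\\0&I_N\end{pmatrix},\qquad\text{so that}\qquad (Z^\top Z)^{-1}=\begin{pmatrix}I_s+JJ^\top&-J\\-J^\top&I_N\end{pmatrix}.$$

Consider sample sizes $n=sNM$ with $M$ an integer. The design consists of the points $(k/M)(Z_{i1},\dots,Z_{ip})$ for $i\le p$ and $k\le M$, with all remaining points at the origin. Then

$$\Sigma:=\frac{\Phi^\top\Phi}n=\frac{Z^\top Z}{sN}\otimes\Gamma,\qquad\Gamma=\frac1M\sum_{k=1}^M\phi(k/M)\phi(k/M)^\top.$$

The banded matrix $\Gamma$ is within $O(1/M)=o(1/m)$ of the $L^2$ Gram matrix of the B-splines, whose eigenvalues are of order $1/m$ (de Boor, 2001). Also $\|Z\|$ and $\|Z^{-1}\|$ are at most $2\sqrt{sN}$. So the eigenvalues of $\Sigma$ lie between $c/(\kappa m)$ and $C/m$.

Write $\delta=\hat\beta-\beta^0$ and $e=\Phi^\top\varepsilon/n$. Optimality gives $\Sigma\delta=e-\lambda z$, where $\|z_j\|\le1$ for all $j$ and $z_j=\hat\beta_j/\|\hat\beta_j\|$ on $\hat T$. Since $\mathbb E\|e\|^2\le Cp/n$,

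$$\|e\|/\lambda=O_P(\sqrt{p/m}),\qquad\|\delta\|=O_P(\kappa m\lambda\sqrt p).$$

Both are $O_P(n^{-c})$. Hence $z_j=\nu+O_P(n^{-c})$ uniformly on $T$, where $\nu=\beta^0_1/\|\beta^0_1\|$. The formula for $(Z^\top Z)^{-1}$ now gives, uniformly in $j$,

$$-\frac{\Gamma\delta_j}{\lambda sN}=o_P(1)+\begin{cases}z_j-s\nu,&j\notin T,\\[2pt](1+sN)\nu-\sum_{k\notin T}z_k,&j\in T.\end{cases}$$

The two vectors on the right have norms at least $s-1$ and $(s-1)N$ respectively. With probability tending to one, every component is therefore selected, and

$$|\hat T|/s\ge N/s\to\infty,\qquad\|\delta\|^2\ge c\lambda^2m^2s(sN)^4\asymp\lambda^2m^2s\kappa^2.$$

The right side of (ii′) is $O_P(\lambda^2m^2s\kappa)$ here. So (i′) and (ii′) both fail, while the order of Theorem 3.1(ii) is attained.

**Example 4.2** (Too few basis functions). Let $s=1$ and $f_1(x)=\sin2\pi x$, and first fix $m$ and $p$. On a fine grid $\{k/M\}$, take a basis $\phi$ of the centred splines with Gram matrix $I/m$. Let $\phi^\top a$ be the least squares fit to $f_1$ on this grid. Choose $t$ with $\phi(t)\ne0$ and $\Delta:=f_1(t)-\phi(t)^\top a\ne0$.

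Put a fraction $1-\eta$ of the design uniformly on the $p$-fold product grid, and a fraction $\eta$ at $(t,\dots,t)$. If $h$ stacks $p$ copies of $\phi(t)$, the Gram matrix is $(1-\eta)I/m+\eta hh^\top$. For small rational $\eta>0$ its eigenvalues lie in $[1/(2m),2/m]$.

At $\beta^*=(a,0,\dots,0)$ we have $-\mathbb E\nabla\ell(\beta^*)=\eta\Delta h$, and $h$ is an eigenvector of the Gram matrix. So the minimiser of $\mathbb E\ell$ is $\beta^*$ plus a nonzero multiple of $h$. As the design is replicated, $\lambda\to0$ and $\hat\beta$ converges in probability to this minimiser. All $p-1$ false components are then selected with probability tending to one. Letting $m,p\to\infty$ slowly enough contradicts (i′), with $\kappa$ bounded.

**Example 4.3** (Weak signal). Let $s=p=1$, with equally spaced design points and with $m$ and the basis as in Example 4.1. Take $f_1(x)=(\lambda^2m)^{3/4}x$, so that $c_{f,n}\asymp(\lambda^2m)^{3/4}$. Since $\lambda^2m\to0$, the three quantities in (iii′) are $O(\lambda^2m)=o(c_{f,n})$. However,

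$$\|\nabla\ell(0)\|=O(c_{f,n}/\sqrt m)+O_P(n^{-1/2})=o_P(\lambda).$$

So $\hat\beta=0$ with probability tending to one, and (iii′) fails.

## 5 Discussion

Both steps of the procedure are governed by inequality (3) below. With equal penalties it bounds the number of false components by a multiple of $D_n$. With adaptive penalties it forces that number below one. In both cases its second term is the estimation error. For the screening theorem, the only probabilistic input is a bound on the largest entry of $\Phi^\top\varepsilon$.

We have not optimised constants, and we do not claim that Assumption 6 is the weakest possible. The result of YM on tuning by the generalised information criterion is a separate matter and is not treated here.

## Appendix: Proofs of the lemmas and theorems

The first lemma is a standard noise bound. The second contains the argument.

**Lemma A.1.** *Let $\Psi_1,\dots,\Psi_k$ be nonrandom $n\times m$ matrices whose columns have squared norm at most $n\gamma_1/m$. Under Assumption 3 there is a constant $C_0$ such that, with probability at least $1-2/(km)$,*

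$$\max_j\frac{\|\Psi_j^\top\varepsilon\|}n\le\frac{C_0}2\sqrt{\frac{\log(km)}n}.$$

*Proof.* The $\varepsilon_i$ are independent, centred and uniformly sub-Gaussian. Hoeffding's inequality (Vershynin, 2018, Theorem 2.6.3) gives $\mathbb P(|a^\top\varepsilon|>t\|a\|)\le2e^{-ct^2}$ for all $a\in\mathbb R^n$ and $t>0$, with $c$ depending only on $c_2$. Apply it to each of the $km$ columns with $t^2=2\log(km)/c$. Outside an event of probability at most $2/(km)$, we have $\|\Psi_j^\top\varepsilon\|^2\le t^2n\gamma_1$ for every $j$. Take $C_0=\sqrt{8\gamma_1/c}$. ∎

Put $\alpha=c_1\gamma_0/(\kappa m)$ and $L=\gamma_1/(c_1m)$.

**Lemma A.2.** *Let Assumption 2 and the bounds on $b''$ hold. Consider*

$$F(\beta)=\ell(\beta)+\sum_j\lambda_j\|\beta_j\|,$$

*where $0<\lambda_j\le\overline\lambda$ for $j\in T$ and $\lambda_j\ge\underline\lambda>0$ for $j\notin T$. Suppose $y-b'(\Phi\beta^0)=\xi+\rho$, where $e=\Phi^\top\xi/n$ satisfies $\|e_j\|\le\lambda_j/2$ for all $j$. Put*

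$$B=\frac32\,\overline\lambda\sqrt{\frac s\alpha}+\frac{\|\rho\|}{\sqrt{c_1n}}.$$

*If $q>4LB^2/\underline\lambda^2$, then $F$ has a unique minimiser $\hat\beta$, and its block support $\hat T$ satisfies*

$$\frac{\underline\lambda^2}{4L}\,|\hat T\setminus T|+\alpha\|\hat\beta-\beta^0\|^2\le B^2.\tag{3}$$

*Proof.* **Step 1: impose the cap.** Let $\tilde\beta$ minimise $F$ among vectors with at most $q$ nonzero blocks outside $T$. It exists because these vectors form a finite union of subspaces, on each of which $F$ is strongly convex. Put

$$g=-\nabla\ell(\tilde\beta)=\Phi^\top\{y-b'(\Phi\tilde\beta)\}/n.$$

If block $j$ can be changed freely without breaking the cap, then optimality in that block gives

$$\|g_j\|\le\lambda_j,\qquad g_j^\top\tilde\beta_j=\lambda_j\|\tilde\beta_j\|.\tag{4}$$

This applies to every $j\in T$ and to every nonzero block. The equality in (4) is trivial for zero blocks.

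By (4), the indices of the nonzero blocks outside $T$ lie in $E=\{j\notin T:\|g_j\|\ge\lambda_j\}$. Extend them to a set $S\subseteq E$ with $|S|=\min(q,|E|)$. Put $A=T\cup S$ and $\delta=(\tilde\beta-\beta^0)_A$. Both $\tilde\beta$ and $\beta^0$ vanish outside $A$.

**Step 2: expand one square.** By the mean value theorem in each coordinate, $b'(\Phi\tilde\beta)-b'(\Phi\beta^0)=W\Phi_A\delta$ for a diagonal matrix $W$ with entries in $[c_1,c_1^{-1}]$. The matrix $H=\Phi_A^\top W\Phi_A/n$ has its eigenvalues in $[\alpha,L]$.

Split $(g-e)_A=u+v$, with $u$ supported on $S$ and $v$ on $T$. The definition of $g$ then reads

$$H\delta+u=\Phi_A^\top\rho/n-v.\tag{5}$$

From (4), $S\subseteq E$ and $\|e_j\|\le\lambda_j/2$, we get

$$\|u\|^2\ge\tfrac14\underline\lambda^2|S|,\qquad\|v\|\le\tfrac32\overline\lambda\sqrt s,\qquad u^\top\delta=\sum_{j\in S}(g_j-e_j)^\top\tilde\beta_j\ge0.$$

Since $\Phi_A^\top\Phi_A\preceq nH/c_1$, we have $\|H^{-1/2}\Phi_A^\top\|\le\sqrt{n/c_1}$. So $H^{-1/2}$ times the right side of (5) has norm at most $B$. Therefore

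$$B^2\ge\|H^{-1/2}(H\delta+u)\|^2=\delta^\top H\delta+2u^\top\delta+u^\top H^{-1}u\ge\alpha\|\delta\|^2+\frac{\underline\lambda^2}{4L}|S|.\tag{6}$$

**Step 3: remove the cap.** By (6) and the hypothesis on $q$, we have $|S|<q$. So any single block can be changed without breaking the cap, and (4) holds for every $j$. Also $S=E$, so $\|g_j\|<\lambda_j$ for $j\notin A$. Convexity of $\ell$ and (4) give, for every $\beta$,

$$F(\beta)-F(\tilde\beta)\ge\sum_j\big(\lambda_j\|\beta_j\|-g_j^\top\beta_j\big)\ge\sum_{j\notin A}(\lambda_j-\|g_j\|)\|\beta_j\|\ge0.$$

Thus $\tilde\beta$ is a global minimiser, and every minimiser is supported on $A$. On that subspace $F$ is strongly convex, so the minimiser is unique. Since $\hat T\setminus T\subseteq S$, (6) gives (3). ∎

**Proof of Theorem 3.1.** By Assumption 2, Lemma A.1 applies to $\Phi_1,\dots,\Phi_p$. So with probability at least $1-2/(pm)$, we have $\|\Phi_j^\top\varepsilon\|/n\le\lambda/2$ for every $j$. We work on this event.

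In Lemma A.2 take $\lambda_j=\overline\lambda=\underline\lambda=\lambda$, $\xi=\varepsilon$ and $\rho=\mu-b'(\Phi\beta^0)$. By (1) and $b''\le c_1^{-1}$, each entry of $\rho$ is at most $Csm^{-d}$ in absolute value. Hence

$$B^2\le C(\lambda^2s\kappa m+s^2m^{-2d})=C\lambda^2mD_n.$$

Thus $4LB^2/\lambda^2\le CD_n<q$ if $C_1$ is large enough, and (3) gives

$$|\hat T\setminus T|\le CD_n,\qquad\|\hat\beta-\beta^0\|^2\le C\kappa m^2\lambda^2D_n=CR_n.$$

Since $s\le D_n$, this proves (i) and the first bound in (ii). By (1),

$$\sum_j\|\phi^\top\hat\beta_j-f_j\|_{L^2}^2\le CR_n/m+Csm^{-2d}\le CR_n/m,$$

which is the second bound in (ii). If $\hat\beta_j=0$ for some $j\in T$, the left side is at least $c_{f,n}^2$. This is impossible for large $n$ when $R_n/m=o(c_{f,n}^2)$, which proves (iii). ∎

**Proof of Theorem 3.2.** Put $\lambda_j=\lambda_{n2}/\|\bar\beta_j\|$ and delete the blocks with $\bar\beta_j=0$. With probability tending to one, none of these lies in $T$. Lemma A.2 is deterministic, so it allows random penalties. By Assumption 5 we may choose $\overline\lambda=O_P(\lambda_{n2}/\tau_n)$ and $1/\underline\lambda=O_P(1/(\lambda_{n2}r_n))$.

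Let $\Pi$ be the orthogonal projection onto the column space of $\Phi_T$. As in Wainwright (2009), we split the noise along this space, taking

$$\xi=(I-\Pi)\varepsilon,\qquad\rho=\mu-b'(\Phi\beta^0)+\Pi\varepsilon.$$

Then $e_j=0$ for $j\in T$. Apply Lemma A.1 to the matrices $(I-\Pi)\Phi_j$ for all $j\notin T$. With Assumption 6, it gives $\max_{j\notin T}\|e_j\|/\underline\lambda=o_P(1)$.

Since $\mathbb E\|\Pi\varepsilon\|^2\le Csm$,

$$B^2=O_P\big(\lambda_{n2}^2s\kappa m/\tau_n^2+sm/n+s^2m^{-2d}\big)=O_P(\alpha R_n').$$

Assumption 6 now gives $4LB^2/\underline\lambda^2=o_P(1)$. So with probability tending to one, Lemma A.2 applies with $q=1$. By (3), the number of selected components outside $T$ is less than one, and

$$\|\hat\beta_{AGL}-\beta^0\|^2\le B^2/\alpha=O_P(R_n').$$

Omitting a component of $T$ would make this squared error at least $\tau_n^2$. That event has probability tending to zero when $R_n'=o(\tau_n^2)$. ∎
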